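\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}

\title{On the convergence of power series expansions for a structured batch arrival retrial system with $N$ weighted fair orbit queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a single server retrial system with structured batch arrivals and any number $N\geq2$ of weighted fair orbit queues. Assuming only finite means and stability, we expand the stationary generating function around strict priority, in $N-1$ weight parameters, and give a recursion for the coefficients. When the variable of the lowest priority orbit has modulus at most $s<1$, the series converges on a polydisc of explicit radius $c_0s(1-s)$, with an explicit error bound. The constant $c_0$ stays away from zero in heavy traffic, and an example shows that the order $1-s$ cannot be improved in general. If the orbit lengths have finite moments of an integer order $d$, these moments also have convergent expansions, on a polydisc that does not shrink to a point in heavy traffic. Finally, if the batch size has an exponential moment, a resummation of the series for the generating function converges geometrically, after relabelling the orbits, for all positive weights outside finitely many hyperplanes. This needs only finite mean service times.\\
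\textbf{Keywords} Weighted fair orbit queues, Power series approximation, Multi-class retrial system, Structured batch arrivals, Heavy tails.
\end{abstract}

\section{Introduction}
This paper concerns the stationary behaviour of a single server retrial system with $N$ types of jobs. Jobs arrive in Poisson batches, and a batch may contain several types. A job that cannot start service joins the orbit queue of its type. The non-empty orbits share a retransmission capacity in proportion to fixed weights. As the weights become widely separated, the discipline tends to strict priority, which can be solved explicitly. We ask to what extent the weighted system can be recovered by expanding around that limit.

\paragraph{Applications}
The orbits may represent relay nodes that store blocked packets and compete for one wireless channel; see \cite{dim17,dim18}. Such networks usually have more than two relays, they may be heavily loaded, and their traffic need not be light-tailed. Our results address these three features.

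\paragraph{Contribution and related work}
Two coupled queues can be analysed through boundary value problems \cite{fi,dim17}. Walraevens, van Leeuwaarden and Boxma \cite{wlb} proposed instead to expand a two-class generalized processor sharing queue in its weight. Dimitriou carried this method over to two weighted fair orbits \cite[Theorem 1]{dim18}, and later to a tandem queue with breakdowns \cite{dim19}. In \cite{dim18} convergence near priority is argued from an implicit function theorem, without a radius or an error bound, and more than two orbits are left for future work. Hierarchical variants with more classes are studied in \cite{van}, including, to our recollection, power series approximations for three classes. We know of no convergence estimate in that setting.

We strengthen \cite[Theorem 1]{dim18} as follows. The system is always assumed stable, with finite mean batch sizes and service times.
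\begin{enumerate}
\item Theorem \ref{main} gives the expansion for every $N$ and for type-dependent service times. Its radius and error bound are explicit when $|z_1|\leq s<1$, and do not deteriorate as the load tends to one.
\item Theorem \ref{global} recovers the generating function from the same coefficients far from priority. It assumes an exponential moment for the batch size. It excludes finitely many hyperplanes of weights, unless the service times also have exponential moments.
\item Theorem \ref{sharp} shows that the radius in Theorem \ref{main} has the right order as $s\uparrow1$. In particular, the expansion of \cite[Theorem 1]{dim18} need not converge on a disc that is common to all points of the open bidisc.
\item Theorem \ref{mom} shows that the moments of order $d$ nevertheless have convergent expansions. The only condition is that batch sizes and service times have $d+1$ moments, which is exactly the condition for finiteness.
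\end{enumerate}

Expansions of stationary laws in Neumann series go back to Schweitzer \cite{sch}. Their standard extensions to infinite state spaces assume geometric ergodicity \cite{aan,fmm,fhl}, which fails here for heavy-tailed input and degenerates in heavy traffic. We use instead the classical branching property of priority busy periods. It shows that the effect of serving an orbit out of turn is confined to a busy period of the higher priority orbits. During that period jobs accumulate in the lowest orbit, and in the generating function this acts as a discount factor.

Section \ref{model} describes the model and Section \ref{gen} contains the main result. Section \ref{far} treats weights away from priority, Section \ref{spec} special cases, and Section \ref{perf} the moments. The analyticity estimate at priority is proved in Appendix \ref{app}.

\section{The model}\label{model}
Let $\N=\{0,1,\dots\}$, let $\D$ be the open unit disc, and let $e_k$ be the unit vectors. For vectors we write $|x|=\sum_kx_k$, $\br{x}=1+|x|$, $z^x=\prod_kz_k^{x_k}$ and $\supp x=\{k:x_k\geq1\}$. The letters $c,C$ denote positive constants that may change from line to line. The system operates as follows.
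\begin{enumerate}
\item Batches arrive according to a Poisson process of rate $\lambda$. They are i.i.d.\ copies of a vector $M\in\N^N\setminus\{0\}$ with probability generating function (pgf) $G$ and mean $\bar g=(\bar g_1,\dots,\bar g_N)\in(0,\infty)^N$.
\item A batch that finds the server busy joins the orbits. If the server is idle, one job of the batch, of type $J$, starts service and the others join the orbits. The type $J$ is chosen by any randomized rule that depends only on the batch. We put $q_k=P(J=k)$.
\item Service times are independent. Those of type $k$ are distributed as $S_k$, with mean $\bar b_k\in(0,\infty)$ and Laplace--Stieltjes transform $\beta_k^*$.
\item If $I$ is the set of non-empty orbits, orbit $k\in I$ retries at rate $\mu_k\phi_{k,I}$, where $\mu_k>0$ and $\phi_{k,I}=w_k/\sum_{i\in I}w_i$. A retrial succeeds if the server is idle.
\end{enumerate}
We parametrize positive weights by $\xi_k=(w_1+\dots+w_k)/(w_1+\dots+w_{k+1})$, $1\leq k<N$, and set $\xi_0=0$. If $j=\max I$, then
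\begin{equation}\label{phi}
\phi_{k,I}(\xi)=\frac{w_{kj}\ind{k\in I}}{\sum_{i\in I}w_{ij}},\qquad w_{kj}=(1-\xi_{k-1})\xi_k\cdots\xi_{j-1},\qquad \sum_{k\leq j}w_{kj}=1 .
\end{equation}
This defines the model for all $\xi\in[0,1)^{N-1}$. At $\xi=0$ only the non-empty orbit of largest index retries. We write $\|\xi\|=\max_k|\xi_k|$ and $\phi_k(x)=\phi_{k,\supp x}$, with $\phi_k(0)=0$. For $N=2$ and a common service law we have $\xi=w_1/(w_1+w_2)$, and the model is that of \cite{dim18}.

\section{The case of arbitrarily distributed batches and service times}\label{gen}
Let $D_k$, $k\geq1$, be the vector of jobs that arrive during a type $k$ service. Let $D_0$ be the increase of the orbits caused by a batch that finds the server idle, including the arrivals during the service it starts. Their pgfs are
\[
A_k(z)=\beta_k^*(\lambda-\lambda G(z)),\qquad A_0(z)=\sum_{k=1}^N\E[z^{M-e_k};J=k]\,A_k(z).
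\]
Delete the service periods from the time axis, and let $X(t)$ be the vector of orbit lengths in the remaining time. Put
\[
L_0f(x)=\lambda\E[f(x+D_0)-f(x)],\qquad L_kf(x)=L_0f(x)+\mu_k\E[f(x-e_k+D_k)-f(x)]\quad(x_k\geq1).
\]
Then $X$ is a Markov chain with bounded rates and generator
\[
\cL^\xi f(x)=\sum_{k\in\supp x}\phi_k(x)L_kf(x)\quad(x\neq0),\qquad \cL^\xi f(0)=L_0f(0).
\]
On linear forms the $L_j$ take constant values. For $j,k\geq1$,
\begin{equation}\label{bjk}
L_jx_k=b_{jk}-\mu_k\ind{j=k},\qquad\text{where } b_{jk}\geq\mu_j\lambda\bar b_j\bar g_k>0 .
\end{equation}
For $0\leq k\leq N$, let $\tau_k$ be the hitting time of $\cX_k=\{x:x_j=0\text{ for all }j>k\}$. The state $0$ is accessible from every state, and we call the system stable if $0$ is positive recurrent.

We use three standard facts, and write $p(f)=\sum_xp(x)f(x)$ for a finite stationary measure $p$.
\begin{itemize}
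\item Dynkin's inequality: if $U,f,g\geq0$ and $\cL^\xi U\leq-f+g$ before a finite stopping time $\tau$, then $\E_xU(X(\tau))+\E_x\int_0^\tau f(X)\,dt\leq U(x)+\E_x\int_0^\tau g(X)\,dt$.
\item If $U\geq0$ and $\cL^\xi U\leq-cU+C$, then $p(U)<\infty$.
\item We have $p(\cL^\xi u)=0$ if $u$ is $p$-integrable, and also if $u$ is linear (truncate $u$ and use dominated convergence).
\end{itemize}

We begin with stability. Set
\[
\sigma=\lambda\sum_k\bar g_k\bar b_k,\qquad \rho=\sigma+\lambda\sum_k\frac{\bar g_k-(1-\sigma)q_k}{\mu_k}.
\]
Since $\bar g_k\geq q_k$, we have $\rho>\sigma$, and $\rho$ increases with $\lambda$. By heavy traffic we mean that $\lambda$ increases to the value $\lambda_c$ at which $\rho=1$, all other data being fixed.

\begin{lemma}\label{stab}
The system is stable if and only if $\rho<1$. In that case let $p^\xi$ be the stationary measure of $X$ with mass $1-\sigma$. Then $p^\xi(0)=1-\rho$, and $p^\xi(x)$ is the long-run fraction of real time with an idle server and orbit vector $x$. The stationary law at service completions is
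\begin{equation}\label{dep}
\pi^\xi(x)=\frac{\lambda+\sum_k\mu_k\phi_k(x)}{\lambda|\bar g|}\,p^\xi(x).
\end{equation}
\end{lemma}
\begin{proof}
Let $h=\lambda\sum_j\bar g_j/\mu_j$, $\omega_k=(1-\sigma)/\mu_k+h\bar b_k$ and $\omega(x)=\sum_k\omega_kx_k$. Then $\lambda\omega(\bar g)=h$, so $\E\omega(D_k)=h\bar b_k$ for $k\geq1$. It follows that
\begin{equation}\label{work}
L_0\omega=\rho-\sigma,\qquad L_k\omega=\rho-1\quad(k\geq1).
\end{equation}
If $\rho<1$, all $\omega_k$ are positive and $\E_x\tau_0\leq\omega(x)/(1-\rho)$, so the system is stable. Conversely, if it is stable with stationary law $\hat p$, then $\hat p(\cL^\xi\omega)=0$ reads $1-\rho=(1-\sigma)\hat p(0)$. If $\sigma\geq1$ this gives $\rho\leq\sigma$, which is false. Hence $\sigma<1$, $\rho<1$ and $p^\xi(0)=1-\rho$.

Let $n_k=\lambda q_k(1-\sigma)+\mu_kp^\xi(\phi_k)$ be the number of type $k$ services per $1-\sigma$ units of idle time. The equation $p^\xi(\cL^\xi x_k)=0$ reads $n_k=\lambda\bar g_k(1-\sigma+\sum_jn_j\bar b_j)$. Thus $\sum_jn_j\bar b_j=\sigma$ and $n_k=\lambda\bar g_k$. So $1-\sigma$ units of idle time correspond to one unit of real time. The jumps of $X$, null jumps included, are the service completions, which gives (\ref{dep}).
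\end{proof}

From now on $\rho<1$. Define
\[
H(z;\xi)=\sum_xp^\xi(x)z^x,\qquad F_k(z;\xi)=\sum_xp^\xi(x)\phi_k(x)z^x,\qquad \Pi(z;\xi)=\sum_x\pi^\xi(x)z^x,
\]
\[
K_0(z)=\lambda(1-A_0(z)),\qquad K_k(z)=K_0(z)+\mu_k\bigl(1-A_k(z)/z_k\bigr).
\]
Since $L_kz^x=-K_k(z)z^x$, we obtain the functional equation
\begin{equation}\label{fe}
(1-\rho)K_0+\sum_{k=1}^NK_kF_k=0,\qquad H=1-\rho+\sum_{k=1}^NF_k,\qquad \Pi=\frac{\lambda H+\sum_k\mu_kF_k}{\lambda|\bar g|}.
\end{equation}

\begin{lemma}\label{roots}
Let $1\leq k\leq N$ and $z\in\overline\D^N$. There is a unique point $y=Y_k(z)\in\overline\D^N$ such that $y_j=z_j$ for $j\leq k$ and $y_jK_j(y)=0$ for $j>k$. For the chain with $\xi=0$,
\begin{equation}\label{branch}
\E_xz^{X(\tau_k)}=Y_k(z)^x .
\end{equation}
\end{lemma}
\begin{proof}
The equations read $y_j=(\lambda y_jA_0(y)+\mu_jA_j(y))/(\lambda+\mu_j)$, $j>k$. They have a solution by Brouwer's theorem. For any solution, $y^{X(t\wedge\tau_k)}$ is a bounded martingale when $\xi=0$. This gives (\ref{branch}), and taking $x=e_j$ gives uniqueness.
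\end{proof}

\subsection{Main result}
By (\ref{branch}), the coordinates of $Y_k=Y_k(z)$ are pgfs. Moreover $Y_N=z$. Define meromorphic functions $\gamma_1,\dots,\gamma_N$ on $\D^N$ by the triangular system
\begin{equation}\label{gam}
\sum_{j=k}^N\gamma_j(z)K_k(Y_j)=1,\qquad k=1,\dots,N .
\end{equation}
Its diagonal entries are not identically zero, because $z_kK_k(Y_k(z))$ equals $-\mu_kA_k(Y_k(0))<0$ at $z=0$.

Write $\phi_{k,I}(\xi)=\sum_{n\in\N^{N-1}}\phi_{k,I,n}\xi^n$. For a power series $V(z)$, let $V^I$ be the sum of its terms whose exponent has support $I$. Equivalently, $V^I(z)=\sum_{I'\subseteq I}(-1)^{\#(I\setminus I')}V(z_{I'})$, where $z_{I'}$ is $z$ with the coordinates outside $I'$ set to zero.

For $r\in(0,\infty)^N$ with $A_0(r),\dots,A_N(r)$ finite, put
\[
\kappa(r)=\min_{j\geq2}K_j(r),\qquad \Lambda(r)=\max_{k\geq1}\,[2(\lambda+\mu_k)-K_k(r)],\qquad \delta(r)=\frac{\kappa(r)}{16\Lambda(r)} .
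\]
We call $r$ \emph{admissible} if $\kappa(r)>0$, and either $r_1\leq1$ or $K_1(r)>0$.

\begin{theorem}\label{main}
Let $N\geq2$ and $\rho<1$.
\begin{enumerate}
\item There are numbers $v_m(x)$, $m\in\N^{N-1}$, such that for every admissible $r$,
\begin{equation}\label{bound}
p^\xi(x)=\sum_mv_m(x)\xi^m\quad(\|\xi\|\leq\delta(r)),\qquad \sum_m\delta(r)^{|m|}\sum_x|v_m(x)|r^x\leq2H(r;0)<\infty .
\end{equation}
\item For every $0<s<1$, the vector $r=(s,1,\dots,1)$ is admissible and
\[
\delta(r)\geq c_0s(1-s),\qquad c_0=\frac{\min_{j\geq2}\mu_j\bigl(1-A_j(0,1,\dots,1)\bigr)}{32(\lambda+\max_k\mu_k)}>0 .
\]
Put $V_m(z)=\sum_xv_m(x)z^x$. For $z\in\overline\D^N$ with $|z_1|\leq s$, and $\|\xi\|\leq c_0s(1-s)$,
\begin{equation}\label{err}
\Bigl|H(z;\xi)-\sum_{|m|\leq n}V_m(z)\xi^m\Bigr|\leq2V_0(s,1,\dots,1)\Bigl(\frac{\|\xi\|}{c_0s(1-s)}\Bigr)^{n+1}.
\end{equation}
\item On $\D^N$ the coefficients are given by
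\begin{equation}\label{rec}
\begin{aligned}
V_0(z)&=(1-\rho)\Bigl[1-\sum_{j=1}^N\gamma_j(z)K_0(Y_j)\Bigr],\\
V_m(z)&=\sum_{1\leq k\leq j<N}\gamma_j(z)K_k(Y_j)\bigl[Q_{k,m}(z)-Q_{k,m}(Y_j)\bigr],\qquad m\neq0,
\end{aligned}
\end{equation}
where $Q_{k,m}=\sum_{I\ni k}\sum_{0\neq n\leq m}\phi_{k,I,n}V^I_{m-n}$. The singularities of the right-hand sides are removable.
\item The pgf $\Pi$ has the coefficients
\[
\Pi_m=\frac{1}{\lambda|\bar g|}\Bigl(\lambda V_m+\sum_{I\neq\emptyset}\mu_{\max I}V_m^I+\sum_k\mu_kQ_{k,m}\Bigr).
\]
It satisfies (\ref{err}) with the right-hand side multiplied by $(\lambda+2\max_k\mu_k)/(\lambda|\bar g|)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 is proved in Appendix \ref{app}.

Let $r=(s,1,\dots,1)$. Then $K_0(r)\geq0$, and convexity gives $1-A_j(r)\geq(1-s)(1-A_j(0,1,\dots,1))$. The last factor is positive, since type 1 jobs can arrive during any service. Also $\Lambda(r)\leq2(\lambda+\max_k\mu_k)/s$. This gives the bound on $\delta(r)$, and (\ref{err}) follows from (\ref{bound}).

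For part 3, take $z$ at which no denominator vanishes. At the point $Y_j$, equation (\ref{fe}) becomes
\[
(1-\rho)K_0(Y_j)+\sum_{k\leq j}K_k(Y_j)F_k(Y_j;\xi)=0 .
\]
Multiply by $\gamma_j$ and sum over $j$. Subtract the result from
\[
H(z;\xi)=1-\rho+\sum_{1\leq k\leq j\leq N}\gamma_jK_k(Y_j)F_k(z;\xi),
\]
which holds by (\ref{gam}). The terms with $j=N$ cancel, and we get
\[
H(z;\xi)=(1-\rho)\Bigl[1-\sum_j\gamma_jK_0(Y_j)\Bigr]+\sum_{1\leq k\leq j<N}\gamma_jK_k(Y_j)\bigl[F_k(z;\xi)-F_k(Y_j;\xi)\bigr].
\]
Every $Y_j$ lies in $\overline\D^N$ and has first coordinate $z_1$. By part 2 we may therefore compare coefficients in $\xi$. The coefficient of $\xi^m$ in $F_k$ is $Q_{k,m}+\sum_{I:\max I=k}V_m^I$. The last sum depends only on $z_1,\dots,z_k$, so it takes the same value at $z$ and at $Y_j$ when $j\geq k$. This proves (\ref{rec}).

Part 4 follows from (\ref{dep}) and from the estimate (\ref{maj}) in the Appendix.
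\end{proof}

The constant $c_0$ is positive and continuous in $\lambda\in(0,\infty)$, so it stays away from zero in heavy traffic. Suppose that $M_2+\dots+M_N$ and all $S_k$ have an exponential moment. Then $r=(1,e^{\varepsilon\omega_2},\dots,e^{\varepsilon\omega_N})$ is admissible for small $\varepsilon>0$, since $K_j(r)=\varepsilon(1-\rho+\omega_1b_{j1})+o(\varepsilon)$ for $j\geq2$. In that case the series converges in total variation. If $M_1$ also has an exponential moment, then $(e^{\varepsilon\omega_1},\dots,e^{\varepsilon\omega_N})$ is admissible for small $\varepsilon>0$, by (\ref{work}).

\section{The case of weights away from priority}\label{far}
We now show that the same coefficients give the stationary law when $\xi$ is not small. Put
\[
\chi=\frac{\lambda\sum_j\bar g_j/\mu_j}{1+\lambda\sum_jq_j/\mu_j},\qquad \nu_k=\frac{\bar g_k-\chi q_k}{\mu_k}.
\]
We shall see that $\nu_k>0$. For single arrivals, $\nu_k$ is proportional to $\bar g_k/\mu_k$. Ordering the orbits by $\nu_k/w_k$ is analogous to the feasible ordering of Parekh and Gallager \cite{pg}. Let ${j\brack n}$ denote the unsigned Stirling numbers of the first kind.

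\begin{theorem}\label{global}
Let $\rho<1$, let $|M|$ have an exponential moment, and let $\xi\in(0,1)^{N-1}$. Assume one of the following:
\begin{enumerate}
\item[(i)] $\nu_1/w_1>\nu_k/w_k$ for all $k\geq2$;
\item[(ii)] all service times have an exponential moment.
\end{enumerate}
Let $0<s<1$. Then for every sufficiently large $a$,
\begin{equation}\label{resum}
H(z;\xi)=\sum_{j=0}^\infty\frac{(1-e^{-a})^j}{j!}\sum_{n=0}^j{j\brack n}\frac{n!}{a^n}\sum_{|m|=n}V_m(z)\xi^m .
\end{equation}
The series in $j$ converges geometrically, uniformly over $z\in\overline\D^N$ with $|z_1|\leq s$. The same holds for $\Pi$ and its coefficients $\Pi_m$.
\end{theorem}

After relabelling the orbits, (i) covers every positive weight vector for which $\max_k\nu_k/w_k$ is attained only once. The threshold for $a$ and the rate depend on $s$, the weights and the other data. Case (ii) is the usual geometrically ergodic situation. The substance of the theorem is case (i), where the service times need only finite means.

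Let $R^\xi f(x)=\E_x\int_0^{\tau_0}f(X(t))\,dt$. The next proof uses a sum of exponentials as a Lyapunov function, as is done for Jackson networks in \cite{it}, together with a first passage kernel in the sense of Neuts \cite{neuts}. It also uses Harris' theorem in the following form \cite{hm}. Let $\Gamma$ be a Markov kernel and let $W\geq1$ satisfy $\Gamma W\leq\varrho W+C$ with $\varrho<1$. Suppose that, on each sublevel set of $W$, the measures $\Gamma(y,\cdot)$ dominate a common non-zero measure. Then $\Gamma$ has an invariant law $\varpi$ with $\varpi(W)<\infty$, and for some $\theta<1$ we have $|\Gamma^nh-\varpi(h)|\leq C\theta^nW$ whenever $|h|\leq W$.

\begin{lemma}\label{pois}
Under the assumptions of Theorem \ref{global} there is a function $U(x)\geq s^{x_1}$ such that:
\begin{enumerate}
\item[(a)] $|f|\leq U$ implies $|L_kf|\leq CU$ on $\{x_k\geq1\}$;
\item[(b)] $\cL^\xi U\leq-cU+C$;
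\item[(c)] $|f|\leq U$ implies $|R^\xi f-c_f|\leq CU$ for some number $c_f$, with $C$ independent of $f$.
\end{enumerate}
\end{lemma}
\begin{proof}
In case (ii) take $U=e^{\varepsilon\omega}$ with $\varepsilon$ small. By (\ref{work}), $\cL^\xi U\leq-cU$ off $0$, and all claims hold with $c_f=0$. Now assume (i), and write $x=(x_1,y)$.

\emph{Step 1: linear forms.} By (\ref{bjk}) and (\ref{work}), $\sum_kb_{jk}\omega_k<\mu_j\omega_j$. Hence the matrix $\mathrm{diag}(\mu)-(b_{jk})$ and its principal submatrices have inverses with positive entries, given by Neumann series. So there are linear forms $\psi_1(x)$ and $\psi_2(y),\dots,\psi_N(y)$, with positive coefficients, such that
\[
L_j\psi_1=-\ind{j=1}\quad(j\geq1),\qquad L_j\psi_k=-\ind{j=k}\quad(j,k\geq2).
\]
They satisfy
\[
\frac{\psi_1}{\psi_1(e_1)}=x_1+\sum_{j\geq2}b_{j1}\psi_j,\qquad \mu_k\psi_k=x_k+\sum_{j\geq2}b_{jk}\psi_j\quad(k\geq2).
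\]
Indeed, in each identity the difference of the two sides is a form in $y$ annihilated by $L_2,\dots,L_N$. Put $\hat\psi_k=\psi_k/\psi_k(\bar g)$ and $\psi^*=\max_{k\geq2}\hat\psi_k$. Each $\hat\psi_k$ is then a convex combination, with positive coefficients, of $x_k/\bar g_k,\hat\psi_2,\dots,\hat\psi_N$. So for some $\eta>0$,
\begin{equation}\label{dom}
\hat\psi_k(x)\leq(1-\eta)\psi^*(y)\qquad\text{whenever }x_k=0,\quad1\leq k\leq N .
\end{equation}

The drift vector $d_j=(L_jx_k)_k$ equals $-\mu_je_j-\lambda q$ plus a multiple of $\bar g$. Since $\lambda\sum_j\nu_j=\chi$, we get $-\sum_j\nu_jd_j=c'\bar g$ for a scalar $c'$. Applying $\omega$ shows that $c'>0$, and positivity of the inverse matrix then gives $\nu_k>0$. Applying the forms $\psi_k$ gives
\[
c'\psi_1(\bar g)=\nu_1,\qquad c'\psi_k(\bar g)=\nu_k-\nu_1L_1\psi_k\quad(k\geq2),
\]
where $L_1\psi_k>0$. Hence, for $k\geq2$ and $x_k\geq1$, assumption (i) yields
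\begin{equation}\label{neg}
\Bigl(\sum_{i\in\supp x}w_i\Bigr)\cL^\xi(\hat\psi_k-\hat\psi_1)(x)\leq\frac{w_1L_1\psi_k-w_k}{\psi_k(\bar g)}+\frac{w_1}{\psi_1(\bar g)}=\frac{w_1\nu_k/\nu_1-w_k}{\psi_k(\bar g)}<0 .
\end{equation}

\emph{Step 2: a drift inequality.} For $k\geq2$ let $\ell_k=\hat\psi_k-\hat\psi_1-\beta x_1$, where $\beta\in\{\beta_0,2\beta_0\}$. By (\ref{neg}) we can fix $\beta_0>0$ so small that $\cL^\xi\ell_k\leq-c$ on $\{x_k\geq1\}$ for both values of $\beta$. We have $\ell_k(\bar g)=-\beta\bar g_1<0$, so $\E e^{\varepsilon\ell_k(M)}<1$ for small $\varepsilon>0$. Therefore $\E e^{\varepsilon\ell_k(D_j)}$ involves the service time transforms only at positive arguments. It is finite and equals $1+\varepsilon\E\ell_k(D_j)+o(\varepsilon)$, for $0\leq j\leq N$.

Fix $\varepsilon$ so small that $\cL^\xi e^{\varepsilon\ell_k}\leq-ce^{\varepsilon\ell_k}$ on $\{x_k\geq1\}$. Everywhere we have $\cL^\xi e^{\varepsilon\ell_k}\leq Ce^{\varepsilon\ell_k}$. Put
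\[
U_\beta(x)=\sum_{k\geq2}e^{\varepsilon\ell_k(x)}=\varrho_\beta^{x_1}W(y),\qquad \varrho_\beta=e^{-\varepsilon(\hat\psi_1(e_1)+\beta)}<1 .
\]
The function $W$ does not depend on $\beta$. By (\ref{dom}) with $k=1$, $W\geq e^{\varepsilon\eta\psi^*}$, so $W\geq1$ and $W$ has finite sublevel sets. By (\ref{dom}) with $k\geq2$, each term of $U_\beta$ with $x_k=0$ is at most $e^{-\varepsilon\eta\psi^*}U_\beta$. Thus $\cL^\xi U_\beta\leq(-c+Ce^{-\varepsilon\eta\psi^*})U_\beta$. For $0<\alpha\leq1$, concavity gives $\cL^\xi U_\beta^\alpha\leq\alpha U_\beta^{\alpha-1}\cL^\xi U_\beta$. So there is a finite set $\mathcal F$ with
\begin{equation}\label{drift}
\cL^\xi U_\beta^\alpha\leq-c_\alpha U_\beta^\alpha+C\varrho_\beta^{\alpha x_1}\ind{y\in\mathcal F}.
\end{equation}
From any initial state, the mean time spent in a state $x'$ before $\tau_0$ is at most $\E_{x'}\tau_0\leq\omega(x')/(1-\rho)$. The last term of (\ref{drift}) therefore has a bounded expected integral up to $\tau_0$. For every stopping time $\tau\leq\tau_0$ we obtain
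\begin{equation}\label{dyn}
\E_xU_\beta^\alpha(X(\tau))+c_\alpha\E_x\int_0^\tau U_\beta^\alpha(X(t))\,dt\leq U_\beta^\alpha(x)+C_\alpha .
\end{equation}

\emph{Step 3: first passages.} Start from $(i,y)$ with $i\geq1$, and let $\varsigma$ be the first time at which $X_1=i-1$. Up to $\varsigma$, the path is a translate of the path from $(1,y)$. Let $\Gamma(y,\cdot)$ be the law of $(X_2,\dots,X_N)$ at time $\varsigma$. By (\ref{dyn}),
\[
\Gamma W^\alpha\leq\varrho_{2\beta_0}^\alpha W^\alpha+C_\alpha .
\]
Also $\Gamma(y,0)>0$ for all $y$, since orbits $2,\dots,N$ and then orbit 1 may be served without any arrival. Harris' theorem, applied with $\alpha=1$, provides $\varpi$ and $\theta$.

Fix $\bar\varrho\in(\varrho_{2\beta_0},\varrho_{\beta_0})$. Then fix $\alpha$ so small that $\bar\varrho^{\,\alpha}\geq\max(\theta,s)$. Outside a finite set, $\Gamma W^\alpha\leq\bar\varrho^{\,\alpha}W^\alpha$. Let $(Z_l)$ be the chain with kernel $\Gamma$, and let $\iota$ be the minimum of $n$ and its entrance time to this set. For $|h|\leq W^\alpha$, apply Harris' bound at time $\iota$ if $\iota<n$, and use $|h-\varpi(h)|\leq CW^\alpha$ otherwise. This gives
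\begin{equation}\label{mix}
|\Gamma^nh(y)-\varpi(h)|\leq C\,\E_y\bigl[\bar\varrho^{\,\alpha(n-\iota)}W^\alpha(Z_\iota)\bigr]\leq C\bar\varrho^{\,\alpha n}W^\alpha(y).
\end{equation}
The second inequality holds because $\bar\varrho^{\,-\alpha l}W^\alpha(Z_l)$ is a supermartingale until the entrance time.

\emph{Step 4.} Take $U=U_{\beta_0}^\alpha$ and $\varrho=\varrho_{\beta_0}^\alpha$. Then $U\geq s^{x_1}$. Property (a) holds for $U_{\beta_0}$, and hence for $U$ by Jensen's inequality. Property (b) follows from (\ref{drift}).

Let $|f|\leq U$. Put $h_0(y)=R^\xi f(0,y)$ and $h_i(y)=\E_{(i,y)}\int_0^\varsigma f(X(t))\,dt$ for $i\geq1$. By (\ref{dyn}) and translation, $|h_i|\leq C\varrho^iW^\alpha$. The strong Markov property gives $R^\xi f(n,\cdot)=\sum_{i=0}^n\Gamma^{n-i}h_i$. Put $c_f=\sum_{i\geq0}\varpi(h_i)$. Since $\bar\varrho^{\,\alpha}<\varrho$, (\ref{mix}) yields
\[
|R^\xi f(n,y)-c_f|\leq CW^\alpha(y)\sum_{i\leq n}\bar\varrho^{\,\alpha(n-i)}\varrho^i+C\sum_{i>n}\varrho^i\leq CU(n,y).\qedhere
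\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{global}]
For complex $\zeta$ near $\xi$ put
\[
\Delta^\zeta f(x)=\sum_{k\in\supp x}\bigl(\phi_{k,\supp x}(\zeta)-\phi_{k,\supp x}(\xi)\bigr)L_kR^\xi f(x).
\]
The $L_k$ annihilate constants. By (a) and (c), $\Delta^\zeta$ is therefore a holomorphic family of operators, of norm $O(\|\zeta-\xi\|)$, for the norm $\sup|f|/U$.

Let $\zeta$ be real and close to $\xi$. By (a), inequality (b) persists for $\cL^\zeta$ with $c/2$ in place of $c$, so $p^\zeta(U)<\infty$. If $|f|\leq U$, then $u=R^\xi f$ is $p^\zeta$-integrable, and $f+\cL^\zeta u=\Delta^\zeta f$ off $0$. Integrating, we get
\[
p^\zeta(f)=(1-\rho)(f+L_0u)(0)+p^\zeta(\Delta^\zeta f).
\]
Taking $\zeta=\xi$ identifies the first term on the right as $p^\xi(f)$. Hence $p^\zeta(f)=p^\xi((\Id-\Delta^\zeta)^{-1}f)$. This extends holomorphically to a neighbourhood of $\xi$, with a bound that is uniform over $|f|\leq s^{x_1}$.

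The ratio $w_1/w_k=\xi_1\cdots\xi_{k-1}/(1-\xi_{k-1})$ is non-decreasing in each $\xi_i$. So if (i) holds at $\xi$, it holds at $t\xi$ for all $0<t\leq1$, and the argument applies at each of these points. At $t=0$ we use Theorem \ref{main}. It follows that $t\mapsto H(z;t\xi)$ extends holomorphically to a complex neighbourhood $\Omega$ of $[0,1]$, where it is bounded uniformly in $z$.

We finish with the logarithmic substitution used by Barvinok \cite[Section 2.2]{bar}. Let $\Phi(v)=-a^{-1}\log(1-(1-e^{-a})v)$. Then $\Phi(0)=0$ and $\Phi(1)=1$. On $\overline\D$ we have $-a^{-1}\log2\leq\operatorname{Re}\Phi\leq1$ and $|\operatorname{Im}\Phi|\leq\pi/(2a)$. So for large $a$, $\Phi$ maps a disc of radius greater than one into $\Omega$. The Taylor series of $v\mapsto H(z;\Phi(v)\xi)$ therefore converges geometrically at $v=1$. This series is (\ref{resum}), because $(-\log(1-v))^n=n!\sum_j{j\brack n}v^j/j!$. For $\Pi$, apply the same argument to $f=z^x\ind{\supp x=I}$ and use (\ref{dep}).
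\end{proof}

\section{Special cases}\label{spec}
For $N=2$, write $Y_1=(z_1,y)$. Then (\ref{rec}) becomes
\[
V_m(z)=\Bigl(1-\frac{K_1(z)}{K_2(z)}\Bigr)\bigl[V_{m-1}(z_1,z_2)-V_{m-1}(0,z_2)-V_{m-1}(z_1,y)+V_{m-1}(0,y)\bigr].
\]
This has the form obtained for exponential service times in \cite[Theorem 2]{dim18}, and it holds for all service laws. For $N=3$, put $Q=V_0^{\{2,3\}}+V_0^{\{1,2,3\}}$. The first order terms are
\[
V_{(1,0)}=\gamma_1K_1(Y_1)\bigl[V_0^{\{1,2\}}(z)-V_0^{\{1,2\}}(Y_1)\bigr],\qquad V_{(0,1)}=\Bigl(1-\frac{K_2(z)}{K_3(z)}\Bigr)[Q(z)-Q(Y_2)].
\]

The next example belongs to the model of \cite{dim18}. It shows that the factor $1-s$ in Theorem \ref{main} cannot be removed.

\begin{theorem}\label{sharp}
Let $N=2$, $M=(2,1)$, $J=2$ and $\rho<1$. Suppose that the common service law has no exponential moment. Then, for $s<1$ close to $1$, the radius of convergence of $\sum_mV_m(-s,0)\xi^m$ lies between $c(1-s)$ and $C(1-s)$. The same holds for $\sum_m\Pi_m(-s,0)\xi^m$.
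\end{theorem}
\begin{proof}
By (\ref{dep}) the two series have the same radius. The lower bound is Theorem \ref{main}.

Put $B_1(z_1;\xi)=H(z_1,0;\xi)-(1-\rho)$ and $B_2(y;\xi)=H(0,y;\xi)-(1-\rho)$. Here $G(z)=z_1^2z_2$, $A_1=A_2=:A$ and $A_0=z_1^2A$. The vector $(1/2,2)$ is admissible, because $A(1/2,2)<1$. So $B_2$ is holomorphic near $(y,\xi)=(1,0)$.

Consider points $z=(-s,y)$. The relation $\xi K_1+(1-\xi)K_2=0$ is equivalent to
\[
A=\hat A(s,y,\xi):=\frac{\lambda+\xi\mu_1+(1-\xi)\mu_2}{\lambda s^2-\xi\mu_1/s+(1-\xi)\mu_2/y}.
\]
If it holds at a point near $(s,y,\xi)=(1,1,0)$ with $y\leq1$ and $\xi\geq0$, then (\ref{fe}) gives
\begin{equation}\label{psi}
B_1(-s;\xi)=\Psi(s,y,\xi):=\frac{\xi}{1-\xi}B_2(y;\xi)-\frac{(1-\rho)\lambda(1-s^2\hat A)}{\lambda(1-s^2\hat A)+\mu_1(1+\hat A/s)} .
\end{equation}
The function $\Psi$ is holomorphic near $(1,1,0)$, and
\[
\partial_y\Psi(1,1,0)=\frac{(1-\rho)\lambda\mu_2}{2\mu_1(\lambda+\mu_2)}\neq0 .
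\]

Put $y=g/s^2$ with $g\leq1$, so that $A=\beta^*(\lambda-\lambda g)$. The relation is solved by $\xi_s(g)=K_2/(K_2-K_1)$. Near $(s,g)=(1,1)$ this function is continuously differentiable in $(s,g)$ up to $g=1$, and analytic for $g<1$. At $(1,1)$ we have $K_1=2\mu_1$, $K_2=0$ and $\partial_gK_2=-L_2x_2>0$, the last by (\ref{bjk}) and (\ref{work}). Hence $\xi_s'(g)<0$ near $(1,1)$, and $\xi^*:=\xi_s(1)=O(1-s)$.

Let $y_0$ be the second coordinate of $Y_1(s,\cdot)$. By (\ref{branch}), $y_0<1$ and $y_0\to1$ as $s\uparrow1$. Since $K_2$ is even in $z_1$, $\xi_s$ vanishes at $g_0=s^2y_0$. So for $s$ close to $1$, $\xi_s$ decreases from $0$ to $\xi^*$ on $[g_0,1]$, and the corresponding points $(s,y,\xi)$ stay close to $(1,1,0)$.

Suppose that the Taylor series $B(\xi)$ of $B_1(-s;\xi)$ has radius greater than $|\xi^*|$. For $g$ slightly below $g_0$, (\ref{psi}) gives
\[
B(\xi_s(g))=\Psi(s,g/s^2,\xi_s(g)).
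\]
By analyticity and continuity, this identity extends to $[g_0,1]$. The implicit function theorem then gives a function $\hat y$, holomorphic near $\xi^*$, such that $g/s^2=\hat y(\xi_s(g))$ for $g\leq1$ close to $1$. Differentiating at $g=1$ shows that $\hat y'(\xi^*)\neq0$. Thus $\xi_s$ extends holomorphically to $g=1$, and so does $\beta^*(\lambda-\lambda g)=\hat A(s,g/s^2,\xi_s(g))$.

This last function is a power series in $g$ with non-negative coefficients. By Pringsheim's theorem its radius exceeds one. So the service time has an exponential moment, a contradiction. Hence the radius of $B$ is at most $|\xi^*|\leq C(1-s)$.
\end{proof}

\section{Performance metrics}\label{perf}
Moments are derivatives at $z=(1,\dots,1)$, where the radius $c_0s(1-s)$ vanishes. They therefore need a separate argument. For an integer $d\geq0$, consider the condition
\[
(\mathrm M_d)\qquad \E|M|^{d+1}+\sum_k\E S_k^{d+1}<\infty .
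\]
It implies that all $D_j$ have $d+1$ moments.

\begin{theorem}\label{mom}
Let $\rho<1$ and let $d\geq1$ be an integer. Then $p^\xi(|x|^d)<\infty$ if and only if $(\mathrm M_d)$ holds. In that case there are $\delta_d>0$ and $C_d$ with the following property. Let $f(x)=x^a$ with $|a|\leq d$. Let $\mathsf m(\xi)$ be $p^\xi(f)$, or $\pi^\xi(f)$, or the long-run time average of $f$ in the original system. Then
\[
\mathsf m(\xi)=\sum_mc_m\xi^m\quad(\|\xi\|\leq\delta_d),\qquad \sum_m|c_m|\delta_d^{|m|}\leq C_d\,p^0(\br{x}^d).
\]
For any $\lambda_0\in(0,\lambda_c)$, the constants $\delta_d$ and $C_d$ can be chosen independently of $\lambda\in[\lambda_0,\lambda_c)$.
\end{theorem}

In particular, finite variances suffice for the mean orbit lengths to have convergent expansions.

\begin{proof}
Under $(\mathrm M_d)$ the moment is finite by Lemma \ref{poly}. Conversely, $|X|$ decreases by at most one per jump and the rates are bounded. So $R^\xi(|\cdot|^d)(x)\geq c|x|^{d+1}$. For each $k$, an excursion from $0$ contains a successful retrial from orbit $k$ with positive probability. Hence $p^\xi(|x|^d)<\infty$ forces $\E|D_k|^{d+1}<\infty$ for all $k\geq1$, which gives $(\mathrm M_d)$.

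Now assume $(\mathrm M_d)$. We use the operators $P_j,R_j,T_j$ of the priority chain, defined in (\ref{ops}). We construct a space that contains the polynomials of degree $d$ and on which the $T_j$ are bounded.

Let $\cP_e$ be the polynomials of degree at most $e$. For $1\leq k\leq N$, let $\cC_k$ be the space of functions
\[
f(x)=\sum_{|a|\leq d}x_{<k}^a\,g_a(x_{\geq k}),\qquad |g_a(x_{\geq k})|\leq C\,2^{-x_k}\br{x_{\geq k}}^{d-|a|},
\]
normed by the least such $C$. Here $x_{<k}=(x_1,\dots,x_{k-1})$ and $x_{\geq k}=(x_k,\dots,x_N)$. Put $\cC_{N+1}=\cP_d$ and $\cB=\cC_1+\dots+\cC_{N+1}$. A sum of spaces is normed by the infimum, over all decompositions, of the sum of the norms. Thus $|f|\leq C\|f\|_{\cB}\br{x}^d$.

All maps below are bounded, with bounds uniform in $\lambda\in[\lambda_0,\lambda_c)$. For the uniformity, take $\ell=\omega-\omega_1x_1/2$. Its coefficients are bounded above and below, and $L_j\ell\leq-\omega_1b_{j1}/2$ for $j\geq2$. So (\ref{polyb}) holds uniformly for the priority chain up to $\tau_1$, and we never run that chain beyond $\tau_1$.

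\emph{Step 1: local operations.} Multiplication by $\ind{x_i=0}$ maps $\cC_k$ into $\cC_{\min(i,k)}$. So multiplication by any function of $\supp x$ is bounded on $\cB$. By the binomial formula and $D_j\geq0$, the map $f\mapsto\E f(\cdot+D_j)$ preserves each $\cC_k$. The shift $f\mapsto\ind{x_j\geq1}f(\cdot-e_j)$ preserves $\cC_k$ if $j\geq k$. If $j<k$, it is a shift of a polynomial variable followed by multiplication by an indicator. Finally, $L_j$ lowers the degree of a polynomial. Hence $\ind{x_j\geq1}L_j$ maps $\cB+\cP_{d+1}$ into $\cB$.

\emph{Step 2: $P_j$ and $R_j$ preserve $\cC_k$ when $j\geq k$.} Up to $\tau_j$, the path from $x$ is the path $X$ from $(0,x_{\geq k})$, translated by $(x_{<k},0)$. For $f\in\cC_k$, the coefficient of $x_{<k}^a$ in $f((x_{<k},0)+X)$ is $O(2^{-X_k}\br{X}^{d-|a|})$. Let $U(x)=2^{-x_k}(n_0+|x|)^{d-|a|}$ with $n_0\geq1$. For $i>k$,
\[
L_iU\leq\bigl(-\mu_i(1-\E2^{-(D_i)_k})+C/n_0\bigr)U\leq-cU,
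\]
provided $n_0$ is large. So $P_jU+cR_jU\leq U$, which proves the claim.

\emph{Step 3: $P_j$ on polynomials.} Let $\zeta$ be a random vector with $d+1$ moments, and put $\Theta h(v)=\E h(v+\zeta)$ on $\cP_{d+1}$. The operator $\Theta-\Id$ lowers degrees. Hence
\begin{equation}\label{nil}
\Theta^n=\sum_{i=0}^{d+1}\binom ni(\Theta-\Id)^i,\qquad n\in\mathbb Z,
\end{equation}
and $\Theta^nh(v)$ is a polynomial in $(v,n)$ of degree at most $\deg h$. By (\ref{branch}), $P_jf$ is obtained by applying $\Theta_{j+1}^{x_{j+1}}\cdots\Theta_N^{x_N}$ to $f|_{\cX_j}$, where $\Theta_i$ corresponds to $X(\tau_j)$ started from $e_i$. So if $f|_{\cX_j}$ is a polynomial of degree $e\leq d+1$, then $P_jf\in\cP_e$. In particular $P_j$ maps $\cC_k$ into $\cP_d$ when $j<k$.

\emph{Step 4: $R_j$ maps $\cC_k$ into $\cC_k+\cP_{d+1}$ when $1\leq j<k$.} Let $f\in\cC_k$, $u=R_jf$ and $j<i\leq\min(k,N)$. Write the points of $\cX_i$ as $(v,n)$ with $v\in\N^{i-1}$. Cut the path at its first visits to $\cX_i\cap\{x_i=l\}$, for $l=n-1,\dots,0$. Each piece is a translate of the path from $e_i$ stopped at $\tau_{i-1}$. Therefore
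\begin{equation}\label{lev}
u(v,n)=\Theta^n[u(\cdot,0)](v)+\sum_{l=1}^n\Theta^{n-l}h_l(v),\qquad h_l(v)=\E_{e_i}\int_0^{\tau_{i-1}}f\bigl((v,l-1)+X(t)\bigr)\,dt,
\end{equation}
where $\Theta$ corresponds to $X(\tau_{i-1})$ started from $e_i$.

If $i<k$, then $h_l(v)$ is a polynomial of degree at most $d$ in $(v,l)$. So the sum in (\ref{lev}) is a polynomial of degree at most $d+1$ in $(v,n)$. Since $u=0$ on $\cX_j$, induction on $i$ shows that $u|_{\cX_{k-1}}$ is a polynomial of degree at most $d+1$. This settles the case $k=N+1$.

If $i=k\leq N$, then $h_l$ is a polynomial in $v$ of degree at most $d$, and its coefficient of $v^a$ is $O(2^{-l}l^{d-|a|})$. Using (\ref{nil}), write $\sum_{l=1}^n=\sum_{l\geq1}-\sum_{l>n}$ in (\ref{lev}). The first sum is a polynomial of degree at most $d$ in $(v,n)$. In the second, the coefficient of $v^a$ has modulus at most
\[
C\sum_{l>n}(l-n)^d\,2^{-l}l^{d-|a|}\leq C\,2^{-n}(1+n)^{d-|a|}.
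\]
So on $\cX_k$ the function $u$ agrees with an element of $\cC_k+\cP_{d+1}$. The claim now follows from $u=R_kf+P_ku$ and Steps 2 and 3.

\emph{Step 5: the series.} By Steps 1--4, each $T_j$ is bounded on $\cB$. Write the operator $T^\xi$ of Lemma \ref{ident} as $\sum_{m\neq0}\xi^mT^{(m)}$. By (\ref{maj}), $\sum_m\delta^{|m|}\|T^{(m)}\|_{\cB}\leq C\delta$ for $\delta\leq1/3$. Choose $\delta_d$ so that this is at most $1/2$. Iterating Lemma \ref{ident} gives $p^\xi(f)=\sum_np^0((T^\xi)^nf)$ for all $f\in\cB$. The remainder tends to zero because $p^\xi(\br{x}^d)<\infty$. This is the required expansion of $p^\xi(f)$, with
\begin{equation}\label{cm}
c_m=\sum_{n\geq0}\ \sum_{\substack{m_1+\dots+m_n=m\\ m_i\neq0}}p^0\bigl(T^{(m_1)}\cdots T^{(m_n)}f\bigr).
\end{equation}

Since $\ind{\supp x=I}x^a\in\cB$, the result for $\pi^\xi$ follows from (\ref{dep}) and (\ref{maj}). The time average of $f$ equals $p^\xi(f+\lambda f_0+\sum_k\mu_k\phi_kf_k)$. Here $f_0(x)$ and $f_k(x)$ are the expected integrals of $f$ over a service started from the idle state $x$ by a batch and by orbit $k$, respectively. Under $(\mathrm M_d)$ they belong to $\cP_d$, so the same argument applies.
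\end{proof}

If $|M|$ and the $S_k$ have exponential moments, there is an admissible vector with all coordinates greater than one. Then (\ref{cm}) equals $\sum_xv_m(x)x^a$, and is found by differentiating (\ref{rec}) at $z=(1,\dots,1)$. Without that assumption the coefficients are given by (\ref{cm}), and we do not claim that termwise differentiation is allowed.

\section{Conclusion}
The expansion around priority extends to any number of weighted fair orbits. Under stability alone it converges for $|z_1|<1$ and small $\xi$, with an explicit radius whose order in $1-|z_1|$ is optimal in general. Finite moments of integer order have convergent expansions too, and neither radius degenerates in heavy traffic. For batches with an exponential moment, the coefficients also determine the stationary law at all positive weights for which $\max_k\nu_k/w_k$ is attained only once.

We have not optimized $c_0$, and we give no explicit threshold for $a$ in (\ref{resum}). The behaviour at ties of $\nu_k/w_k$ with heavy-tailed service times remains open, as does the behaviour far from priority with heavy-tailed batches.

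\appendix
\section{On the analyticity of $p^\xi$ near $\xi=0$}\label{app}
Note that $(\mathrm M_0)$ is part of the model.

\begin{lemma}\label{poly}
Assume $(\mathrm M_d)$. Let $\ell$ be a linear form with positive coefficients, and suppose that $\cL^\xi\ell\leq-c$ before a hitting time $\tau$. Then
\begin{equation}\label{polyb}
\E_x\int_0^\tau\br{X(t)}^d\,dt+\E_x\sup_{t\leq\tau}\br{X(t)}^{d+1}\leq C\br{x}^{d+1}.
\end{equation}
The constant depends only on $d$, on $c$, on upper and lower bounds for the coefficients of $\ell$, and on upper bounds for the rates and the moments $\E|D_j|^{d+1}$. Moreover $p^\xi(\br{x}^d)<\infty$, and $p^\xi(\cL^\xi u)=0$ whenever $u=O(\br{x}^{d+1})$ and $\cL^\xi u=O(\br{x}^d)$.
\end{lemma}
\begin{proof}
Let $U=(n_0+\ell)^{d+1}$. For large $n_0$, the binomial formula gives $\cL^\xi U\leq-c'\br{x}^d$ before $\tau$. This bounds the integral. The expected absolute variation of $U(X)$ per unit time in state $x$ is at most $C\br{x}^d$. This bounds the supremum.

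Now take $\ell=\omega$ and $\tau=\tau_0$. Regeneration at $0$ gives
\[
p^\xi(f)=(1-\rho)\bigl[f(0)+\lambda\E R^\xi f(D_0)\bigr],
\]
which is finite for $f=\br{x}^d$. For $u$ as stated, Dynkin's formula and dominated convergence give $R^\xi\cL^\xi u=u(0)-u$. Substituting $f=\cL^\xi u$ in the last display yields $p^\xi(\cL^\xi u)=0$.
\end{proof}

For the chain with $\xi=0$ define
\begin{equation}\label{ops}
\begin{gathered}
P_kf(x)=\E_xf(X(\tau_k)),\qquad R_kf(x)=\E_x\int_0^{\tau_k}f(X(t))\,dt\qquad(0\leq k\leq N),\\
T_k=\ind{x_k\geq1}(\Id-P_k)(\Id+L_kR_k)\qquad(1\leq k<N).
\end{gathered}
\end{equation}
The operator $T_k$ is well defined, because $X_k$ does not decrease up to $\tau_k$. It does not involve $R_0$, the only one of these operators that blows up in heavy traffic.

\begin{lemma}\label{ident}
Assume $(\mathrm M_d)$, and suppose that $f$ and all $T_kf$ are $O(\br{x}^d)$. Then
\[
p^\xi(f)=p^0(f)+p^\xi(T^\xi f),\qquad T^\xi=\sum_{k=1}^{N-1}\ind{x\notin\cX_k}\phi_k(x)T_k .
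\]
\end{lemma}
\begin{proof}
Let $u=R_0f$. By Lemma \ref{poly}, all functions below are $O(\br{x}^{d+1})$ and all expectations converge absolutely. Fix $1\leq k<N$ and work on $\{x_k\geq1\}$.

Let $Z(x)$ denote $X(\tau_k)$ started from $x$. By (\ref{branch}), $Z(x+x')$ is distributed as the sum of independent copies of $Z(x)$ and $Z(x')$. Also $Z(x)=x$ on $\cX_k$. For $x'\in\N^N$ put $h(x)=P_ku(x-e_k+x')$. Then, with $Z'$ independent of $Z$,
\[
P_kh(x)=\E u\bigl(Z(x-e_k)+Z'(x')\bigr)=h(x).
\]
The function $L_kP_ku$ is a signed mixture of such functions $h$. Hence $(\Id-P_k)L_kP_ku=0$.

The strong Markov property gives $u=R_kf+P_ku$, so
\[
f+L_ku=(\Id+L_kR_k)f+L_kP_ku .
\]
The left-hand side vanishes on $\cX_k\cap\{x_k\geq1\}$, because $\cL^0u=-f$ off $0$. It is therefore annihilated by $P_k$. Applying $\Id-P_k$ gives $f+L_ku=T_kf$.

Multiply by $\phi_k(x)$ and sum over $k\in\supp x$. The term $f+L_ku$ with $k=\max\supp x$ is zero. We get $f+\cL^\xi u=T^\xi f$ off $0$. By Lemma \ref{poly},
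\[
p^\xi(f)=(1-\rho)(f+L_0u)(0)+p^\xi(T^\xi f).
\]
Since $T^0=0$, the first term on the right is $p^0(f)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, part 1]
For a power series in $\xi$, put $\|\sum_mc_m\xi^m\|_\delta=\sum_m|c_m|\delta^{|m|}$. This norm is submultiplicative. Let $\delta\leq1/3$ and $j=\max I$. Let $\varepsilon_1$ and $\varepsilon_2$ be the sums of $\|w_{kj}\|_\delta$ over the indices $k<j$ inside and outside $I$, respectively. Then $\varepsilon_1+\varepsilon_2\leq\delta(1+\delta)/(1-\delta)\leq2\delta$. The denominator in (\ref{phi}) equals $1-\sum_{k<j,\,k\notin I}w_{kj}$. Therefore
\begin{equation}\label{maj}
\sum_{k<j}\|\phi_{k,I}\|_\delta\leq\frac{\varepsilon_1}{1-\varepsilon_2}\leq2\delta,\qquad \sum_{k\leq j}\|\phi_{k,I}\|_\delta\leq1+4\delta .
\end{equation}

Let $r$ be admissible and $U(x)=r^x$. Write $\kappa,\Lambda,\delta$ for the values at $r$. Since $K_j(r)\leq\lambda+\mu_j$, we have $\kappa\leq\Lambda$ and $\delta\leq1/16$. For a kernel, let $|\cdot|$ denote the entrywise absolute value. Then $|L_k|U\leq\Lambda U$. For $j\geq2$ we have $L_jU\leq-\kappa U$, so $P_kU+\kappa R_kU\leq U$ for all $k\geq1$. Hence
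\[
|T_k|U\leq2(1+\Lambda/\kappa)U\leq(4\Lambda/\kappa)U .
\]
Write $T^\xi=\sum_{m\neq0}\xi^mT^{(m)}$. By (\ref{maj}),
\begin{equation}\label{half}
\sum_{m\neq0}\delta^{|m|}|T^{(m)}|U\leq2\delta\,\frac{4\Lambda}{\kappa}\,U=\tfrac12U .
\end{equation}

Next we check that $p^\xi(U)<\infty$ when $\|\xi\|\leq\delta$. If $K_1(r)>0$, then $\cL^\xi U\leq-cU$ off $0$. Otherwise $r_1\leq1$, and $U\leq1$ on $\cX_1$. Off $\cX_1$, (\ref{maj}) gives $\phi_1\leq2\delta$, so
\[
\cL^\xi U\leq\bigl(-(1-2\delta)\kappa+2\delta\Lambda\bigr)U\leq-\tfrac34\kappa U .
\]
In both cases $\cL^\xi U\leq-cU+C$, and so $p^\xi(U)<\infty$.

Finally, let $f$ be the indicator of a single state. The functions $T_kf$ are bounded, by the estimate above for the admissible vector $(1/2,1,\dots,1)$. Lemma \ref{ident} with $d=0$ then gives $p^\xi=p^0+p^\xi T^\xi$ as an identity of measures. By (\ref{half}), $T^\xi$ has norm at most $1/2$ on the measures $p$ with $\sum_x|p(x)|U(x)<\infty$. Therefore $p^\xi=\sum_{n\geq0}p^0(T^\xi)^n$. Collecting the powers of $\xi$ defines the $v_m$, which do not depend on $r$. By (\ref{half}) again,
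\[
\sum_m\delta^{|m|}\sum_x|v_m(x)|r^x\leq\sum_{n\geq0}2^{-n}p^0(U)=2H(r;0).\qedhere
\]
\end{proof}

\end{document}
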